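# A Square-Root Law for the Capacity of Structured Deep Kernel Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the capacity of Structured Deep Kernel Networks (SDKNs) that are constrained only through the norms appearing in the deep kernel representer theorem. The networks have depth $L$, arbitrary width and arbitrarily many centers. They use an analytic kernel such as the Gaussian, and every layer has RKHS norm at most $\Lambda$. The product of the layer norms suggests a capacity that is exponential in $L$, which is the case for ReLU networks. We prove that the correct exponent is instead $\Lambda\sqrt{L\log\Lambda}$, up to a constant factor, for every sufficiently large $\Lambda$ as $L\to\infty$. This exponent governs the metric entropy, the sample size needed for uniform convergence, the width to which a network can be compressed, and the approximation error on Hölder classes. The upper bounds rest on a structural theorem: at accuracy $e^{-S}$, every hidden layer has effective dimension at most $\exp(C\Lambda\sqrt S)$, whatever its depth and width.

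## 1 Introduction

Kernel methods measure the complexity of a model by its norm in a reproducing kernel Hilbert space (RKHS). For a single layer, it is well understood what a bound on this norm implies for approximation and learning [21]. The representer theorem of Bohn, Rieger and Griebel [2] extends this regularization to compositions, with one norm per layer.

On this basis Wenzel, Santin and Haasdonk [22] introduced SDKNs, which alternate linear layers with trainable activation functions from an RKHS. They proved universality in the number of centers, in the width and in the depth. They left open the speed of approximation and the effect of RKHS regularization.

We treat these two problems together. Let $\mathcal F_{L,\Lambda}$ be the class of SDKNs on $[0,1]^d$ of depth at most $L$ whose layers have norm at most $\Lambda$. No restriction is placed on the width or the centers. We answer three questions.

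1. **Compression.** Can every such network be replaced by one whose width and number of centers are independent of the data, without increasing any norm? See Section 4.2.
2. **Approximation.** How fast does the error on a smoothness class decay with the depth? See Sections 4.3 and 4.4.
3. **Capacity.** How large is the class, and how many samples guarantee generalization? See Section 4.4.

For analytic kernels, all the answers involve the quantity
$$\Theta:=\Lambda\sqrt{L\log\Lambda}.$$

| Quantity | Lower bound | Upper bound | Reference |
|---|---|---|---|
| Metric entropy at fixed accuracy | $e^{c\Theta}$ | $e^{C\Theta}$ | Theorem 10 (i) |
| Worst-case error on a Hölder ball | $e^{-C\Theta}$ | $e^{-c\Theta}$ | Theorem 10 (ii) |
| Width needed for compression | $e^{c\Theta}$ | $e^{C\Theta}$ | Theorem 10 (iii) |
| Sample size for uniform convergence | $e^{c\Theta}$ | $e^{C\Theta}$ | Corollary 11 |

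*Table 1: Overview of the results, for $\Lambda\ge\Lambda_0$ and $L\ge L_0(\Lambda)$.*

The square root has a simple explanation. A layer of bounded norm can extract a bounded number of new bits from its input, so producing $2^n$ features takes about $n$ layers. Carrying that many features through one layer damps them by $2^{-cn}$. The total damping is $2^{-cn^2}$, and $L$ layers can undo it only if $n\lesssim\sqrt L$. The main work is to prove that no architecture does better.

## 2 Kernel methods and neural networks

### 2.1 Approximation with kernel methods

We use a kernel on $\mathbb R$ of the form $k(s,t)=\int e^{i\xi(s-t)}\omega(\xi)\,d\xi$ with an even density $\omega\ge0$. Its RKHS $\mathcal H$ consists of the real functions
$$g(t)=\int e^{i\xi t}\pi(\xi)\,d\xi\qquad\text{with}\qquad \|g\|_{\mathcal H}^2=\int|\pi|^2/\omega<\infty .$$
Translations are isometries of $\mathcal H$. The following is assumed throughout.

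**Assumption 1 (Analytic kernel).**

1. $\int e^{3\rho|\xi|}\omega(\xi)\,d\xi<\infty$ for some $\rho\in(0,1]$.
2. $\omega$ has a positive lower bound on some interval $[-a,a]$, $a>0$.

The Gaussian and the inverse multiquadric are examples. By Cauchy–Schwarz there is $\kappa\ge1$ such that every $g\in\mathcal H$ extends holomorphically to $|\operatorname{Im}t|<\rho$, with $|g|,|g'|\le\kappa\|g\|_{\mathcal H}$ there.

### 2.2 Deep kernel representer theorem

The theorem of [2] concerns compositions of RKHS functions $f_l$ that minimize an empirical loss plus $\sum_l\vartheta_l(\|f_l\|^2)$, with strictly increasing $\vartheta_l$. It states that each optimal $f_l$ is a kernel expansion at the *propagated centers* $f_{l-1}\circ\dots\circ f_1(x_i)$, where the $x_i$ are the data points. We study the constrained form of this regularization, $\|f_l\|\le\Lambda$.

**Notation.** We set $\Omega=[0,1]^d$. Distances between functions are uniform distances on $\Omega$, and $\mathcal N(\mathcal F,\varepsilon)$ is the corresponding covering number. Vectors carry the Euclidean norm, and $\|\cdot\|_{HS}$ is the Hilbert–Schmidt (Frobenius) norm. Unless stated otherwise, positive constants $c,C$ and those in $O(\cdot)$ depend only on $d$ and $k$, and may change between occurrences.

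We always assume $\Lambda\ge\Lambda_0(d,k)$ for a sufficiently large $\Lambda_0$. "For large $L$" means $L\ge L_0(\Lambda,d,k)$.

### 2.3 Related work

Norm-based bounds for neural networks [15, 1, 7] contain a product with one factor per layer. The recent bound for Gaussian kernel ladders [14] also has this form. The rates for RKHS superposition networks in [3] involve the product of the widths, and the bounds in [8] involve norms of Perron–Frobenius operators. To our knowledge, no width-independent bound that is subexponential in the depth was known for $\mathcal F_{L,\Lambda}$.

Compression bounds such as [16] assume spectral decay of the hidden representations, whereas we derive such decay. Analyticity is used for width-independent compression in [20]. Analyticity in the input variable alone does not give our result, because members of $\mathcal F_{L,\Lambda}$ can oscillate $2^{cL}$ times.

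Several ideas in the proofs have earlier sources. The upper bound uses the covering argument for attractors of compact maps [12] and the idea of determining modes [6]. It also uses a small-radius estimate for Kolmogorov widths under holomorphic maps, a topic studied by Cohen and DeVore [4]. The reduction of the width on a finite set by Carathéodory's theorem is in the spirit of [10]. The construction uses iterated folding [18, 23], hierarchical Chebyshev products [17], and the flat-limit product module of [22], which builds on [5].

## 3 Norm-bounded Structured Deep Kernel Networks

### 3.1 Setup

An SDKN of depth $L$ is a function
$$f=A_{L+1}\circ g_L\circ A_L\circ\dots\circ g_1\circ A_1:\Omega\to\mathbb R .$$
Here the $A_l$ are matrices, and $g_l(u)=(g_l^{(j)}(u^{(j)}))_j$ with $g_l^{(j)}\in\mathcal H$. The *width* is the largest dimension that occurs. The RKHS norms for the linear kernel and the single-dimensional kernel of [22] are
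$$\|A_l\|_{HS}\qquad\text{and}\qquad\|g_l\|:=\Big(\sum_j\|g_l^{(j)}\|_{\mathcal H}^2\Big)^{1/2}.$$
The class $\mathcal F_{L,\Lambda}$ consists of all SDKNs of depth at most $L$ in which all these norms are at most $\Lambda$.

A network *has $M$ centers* if there are $M$ points of $\Omega$ such that every layer is a kernel expansion at their propagated images. This is the form used in [22]. By Theorem 4, such networks are dense in $\mathcal F_{L,\Lambda}$, so the distinction does not affect our results.

### 3.2 Analytic Hilbert–Schmidt layers

**Definition 1.** Let $\mathbb T=\{u\in\mathbb C^n:\|\operatorname{Im}u\|<\rho\}$. A map $\mathbb R^n\to\mathbb R^{n'}$ is a *$(\Gamma,\rho)$-layer* if it is the restriction of $W\Phi$, where $\Phi$ is a holomorphic map from $\mathbb T$ to a Hilbert space with $\|D\Phi\|\le1$, and $W$ is linear with $\|W\|_{HS}\le\Gamma$. A *test function* is a holomorphic $\psi:\mathbb T\to\mathbb C$ that is real on $\mathbb R^n$ and satisfies $\|D\psi\|\le1$.

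Since $\mathbb T$ is convex, a layer is $\Gamma$-Lipschitz on $\mathbb T$.

All layers of a network in $\mathcal F_{L,\Lambda}$ are $(\kappa\Lambda,\rho)$-layers. For a matrix, take $\Phi=\mathrm{id}$. For an activation layer, take $W=\operatorname{diag}(\kappa\|g^{(j)}\|_{\mathcal H})$ and divide the nonzero components of $g$ by these numbers. Moreover, all hidden states have norm at most $\kappa\Lambda^2$.

## 4 Analysis of approximation properties

### 4.1 Effective dimension of the hidden layers

**Theorem 2 (Effective dimension).** Let $\Gamma\ge\max(2,\sqrt d)$, $0<\rho\le1$ and $R\ge\sqrt d$. There are an absolute constant $C$ and a number $S_0(\Gamma,\rho,R)$ with the following property.

Let $F$ be a composition of any number of $(\Gamma,\rho)$-layers such that all intermediate images of $\Omega$ have diameter at most $R$. For each $S\ge S_0$ there is a linear space $V$ of bounded real functions on $\Omega$ with
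$$\dim V\le e^{C\Gamma\sqrt S}\qquad\text{and}\qquad\operatorname{dist}(\psi\circ F,V)\le e^{-S}\quad\text{for all test functions }\psi .$$

The proof is in Appendix A and uses only the last $O(t)$ layers, for a parameter $t$. The trajectories through these layers fall into $e^{O(\Gamma^2t)}$ narrow bundles. On each bundle the effective dimension is $e^{O(S/t)+o(t)}$. The choice $t\approx\sqrt S/\Gamma$ balances the two factors.

**Remark 3.** The theorem also covers the deep kernel machines of [2] with multivariate Gaussian layers in arbitrary dimensions. There $f=W\Phi$ with $\Phi(u)=e^{i\langle\xi,u\rangle}\in L^2(N(0,2I))$, and $\|W\|_{HS}$ is the RKHS norm of $f$. For $\|\operatorname{Im}u\|<1$, Cauchy–Schwarz gives
$$\|D\Phi(u)h\|^2=\mathbb E\,|\langle\xi,h\rangle|^2e^{-2\langle\xi,\operatorname{Im}u\rangle}\le C\|h\|^2$$
with an absolute constant $C$.

### 4.2 Approximation in the width and the number of centers

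**Theorem 4 (Sparse deep representer theorem).** Let $L$ be large and $0<\varepsilon\le1$. Every $f\in\mathcal F_{L,\Lambda}$ is within $\varepsilon$ of a network in $\mathcal F_{L,\Lambda}$ whose width and number of centers are at most
$$\exp\Big(C\Lambda\sqrt{L\log\Lambda+\log(1/\varepsilon)}\Big).$$
No layer norm increases.

*Proof.* We write the proof for depth exactly $L$; smaller depths are treated identically. Let $u_l(x)$ be the input of $g_l$, and put $u_{L+1}=f$ and $G_l=A_{l+1}\circ g_l$. Set $S=C_0(L\log\Lambda+\log(1/\varepsilon))$ with a large constant $C_0$.

*1. Centers.* Apply Theorem 2 to $u_l$, obtaining a space of dimension $K\le e^{C\Lambda\sqrt S}$. Choose $K$ points at which the determinant of a basis has at least half of its supremal modulus. By Cramer's rule, the Lagrange basis for these points is bounded by $2$.

Let $Z$ consist of these points for all $l\le L$, together with the unit vectors of $\mathbb R^d$, and let $M=|Z|$. For every test function $\psi$ we obtain
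$$\psi\circ u_l=0\text{ on }Z\quad\Longrightarrow\quad\|\psi\circ u_l\|_\infty\le(2K+1)e^{-S}\le e^{-S/2}.\tag{1}$$

*2. Neurons.* Fix $l$. Let $a_j$ be the columns of $A_{l+1}$, and let $\Pi$ be the orthogonal projection onto $\operatorname{span}u_{l+1}(Z)$. The vectors
$$Y_j=\Big(\big(g_l^{(j)}(u_l^{(j)}(z))\,\Pi a_j\big)_{z\in Z},\ \|a_j\|^2,\ \|g_l^{(j)}\|_{\mathcal H}^2\Big)$$
lie in a space of dimension at most $M^2+2$. Carathéodory's theorem for cones gives $\theta_j\ge0$, at most $M^2+2$ of them nonzero, with $\sum\theta_jY_j=\sum Y_j$.

Let $\tilde g_l^{(j)}$ be $\sqrt{\theta_j}$ times the orthogonal projection of $g_l^{(j)}$ onto $\operatorname{span}\{k(\cdot,u_l^{(j)}(z)):z\in Z\}$. Put
$$\tilde A_{l+1}=\Pi A_{l+1}\operatorname{diag}(\sqrt{\theta_j})\,\Pi',$$
where $\Pi'$ projects orthogonally onto $\operatorname{span}\tilde g_l(u_l(Z))$. Neither norm has increased, and $\tilde G_l=\tilde A_{l+1}\circ\tilde g_l$ agrees with $G_l$ on $u_l(Z)$.

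Hence $\tilde f=\tilde G_L\circ\dots\circ\tilde G_1\circ A_1$ has the centers $Z$. After deleting the neurons with $\theta_j=0$, its width is at most $M^2+2$.

*3. Error.* Both $G_l$ and $\tilde G_l$ are $\kappa\Lambda^2$-Lipschitz on $\mathbb T$. Apply (1) to $e^\top(\tilde G_l-G_l)/(2\kappa\Lambda^2)$ for all real unit vectors $e$. This gives $\|\tilde G_l-G_l\|\le2\kappa\Lambda^2e^{-S/2}$ on $u_l(\Omega)$. Therefore
$$\|f-\tilde f\|_\infty\le2L(\kappa\Lambda^2)^Le^{-S/2}\le\varepsilon.\qquad\square$$

**Lemma 5 (Bounded width).** Let $\mathcal F^w_{L,\Lambda}$ consist of the networks in $\mathcal F_{L,\Lambda}$ of width at most $w$. For $0<\varepsilon\le1$,
$$\log\mathcal N(\mathcal F^w_{L,\Lambda},\varepsilon)\le C_\Lambda Lw^2\big(L+\log(w/\varepsilon)\big)^2,$$
where $C_\Lambda$ may also depend on $\Lambda$.

*Proof.* Fix the depth and pad all hidden layers with zeros to width $w$. Activations are evaluated only on $I=[-\kappa\Lambda^2,\kappa\Lambda^2]$. Up to an error $\eta\le1$, each is described on $I$ by $C_\Lambda$ Taylor polynomials of degree $C_\Lambda\log(2/\eta)$. This takes $C_\Lambda\log^2(2/\eta)$ bits. A matrix entry takes $C_\Lambda\log(2/\eta)$ bits.

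If two networks in the class have the same description, then by telescoping they differ by at most $C_\Lambda Lw(\kappa\Lambda)^{2L}\eta$. Choose $\eta$ to make this equal to $\varepsilon$, and take the union over the depths. $\square$

### 4.3 Approximation in the depth of the network

We now show that the exponent above is attained. Since the norms must stay bounded, we cannot pass to the flat limit and use exact polynomials as activations. We therefore fix one approximation of $2y^2-1$ and expand the target in terms of its iterates.

#### 4.3.1 Flat limit of kernels

**Lemma 6 (Monomials).** For $D\ge1$ and $0\le j\le D$ there is an entire $g_{j,D}\in\mathcal H$ with the parity of $j$ such that
$$\|g_{j,D}\|_{\mathcal H}\le(CD)^D,\qquad|g_{j,D}(t)-t^j|\le(C|t|)^{2D+1}\quad(t\in\mathbb C,\ |t|\le1).$$

*Proof.* Let $\pi$ be the polynomial of degree at most $2D$ with $\int_{-a}^a\pi(\xi)\xi^p\,d\xi=\delta_{jp}$ for $0\le p\le2D$. By uniqueness it has the parity of $j$. It represents the $j$-th coefficient functional on these polynomials, so expansion in Legendre polynomials gives $\|\pi\|_{L^2(-a,a)}\le C^D$.

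Set $g_{j,D}(t)=j!\,i^{-j}\int_{-a}^a e^{i\xi t}\pi(\xi)\,d\xi$. This function is real, and Assumption 1 gives the norm bound. Finally,
$$|g_{j,D}(t)-t^j|\le C^D\sum_{p>2D}\frac{j!}{p!}(a|t|)^p\le C^De^a(a|t|)^{2D+1}.\qquad\square$$

We fix $\iota=g_{1,2}$ and $Q=g_{2,2}$, and define the *folding map*
$$T(y)=\frac{2Q(\eta_0y)}{Q(\eta_0)}-1=\chi(2y^2-1).$$
Here $\chi$ is entire, $\chi(\pm1)=\pm1$, and $\chi\to\mathrm{id}$ locally uniformly as $\eta_0\to0$.

Let $\mathcal G(\cos\vartheta)=|\operatorname{Im}\vartheta|$ be the Green function of $[-1,1]$, and let $\mathcal E_s=\{\mathcal G<s\}$ be the Bernstein ellipses. We fix $\eta_0>0$ so small that:

- $T$ maps $[-1,1]$ into itself, $|T'|\le4.1$ there, and $\lambda:=T'(1)\ge3.9$;
- the inverse $\chi^{-1}$ near the identity is holomorphic on $|z|<2$, maps $[-1,1]$ onto itself, and maps $\overline{\mathcal E_1}$ into $\mathcal E_{4/3}$;
- $|1-z^2|\le4|1-\chi^{-1}(z)^2|$ on $\mathcal E_1$.

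The function $\mathcal G\circ\chi^{-1}-\frac43\mathcal G$ is subharmonic on $\mathcal E_1\setminus[-1,1]$ and nonpositive on the boundary. Hence
$$\chi^{-1}(\mathcal E_s)\subset\mathcal E_{4s/3}\qquad(0<s\le1).\tag{2}$$
Below, $T^i$ denotes the $i$-th iterate.

**Lemma 7 (Expansion along an orbit).** Let $\mu$ be odd and holomorphic on $|y|<2$, real for real $y$, with $|\mu(y)/y-1|\le1/2$. Let $m,D\ge1$, and let $h$ be a Chebyshev polynomial of degree at most $(3/2)^m$. Then, uniformly on $[-1,1]$,
$$h(y)=\sum_{b\in\{0,1\}^m}\sum_{j=0}^Dc_{b,j}\,(T^my)^j\prod_{i=0}^{m-1}\mu(T^iy)^{b_i}+O(C^me^{-D/2}),$$
with real coefficients satisfying $\sum|c_{b,j}|\le C^{m+D}$.

*Proof.* Put $\|h\|_s=\sup_{\mathcal E_s}|h(y)|\,|1-y^2|^{1/2}$. First let $h$ be any holomorphic function on $\mathcal E_{2s/3}$, where $s\le1$. For $z\in\mathcal E_s$, the solutions $\pm y$ of $2y^2-1=\chi^{-1}(z)$ lie in $\mathcal E_{2s/3}$. This follows from (2) and $\mathcal G(2y^2-1)=2\mathcal G(y)$. Define
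$$\alpha(z)=\frac{h(y)+h(-y)}2,\qquad\beta(z)=\frac{h(y)-h(-y)}{2\mu(y)}.$$
These are even and holomorphic in $y$, hence holomorphic in $z\in\mathcal E_s$. On $[-1,1]$ we have
$$h=\alpha\circ T+\mu\cdot(\beta\circ T).$$
Moreover $|1-z^2|^{1/2}\le4|y|\,|1-y^2|^{1/2}$. The factor $|y|$ compensates for the division by $\mu(y)$, so
$$\|\alpha\|_s,\ \|\beta\|_s\le8\|h\|_{2s/3}.$$

The given Chebyshev polynomial satisfies $\|h\|_{(2/3)^m}\le6$. After $m$ splittings,
$$h(y)=\sum_b\alpha_b(T^my)\prod_{i<m}\mu(T^iy)^{b_i},\qquad\|\alpha_b\|_1\le6\cdot8^m.$$
The weight is bounded below on $\partial\mathcal E_{1/2}$, so $|\alpha_b|\le C8^m$ on $\mathcal E_{1/2}$. The $j$-th Chebyshev coefficient of $\alpha_b$ is therefore $O(8^me^{-j/2})$. Truncate at degree $D$ and convert to monomials. $\square$

By the Koenigs–Poincaré theorem for repelling fixed points [13, §8], there is a unique entire function $P$ with
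$$P(0)=1,\qquad P'(0)=1,\qquad P(\lambda s)=T(P(s)).$$
It is real on $\mathbb R$. It maps small negative numbers into $[-1,1]$, and hence all negative numbers. Since $P(s)=T^p(P(\lambda^{-p}s))$,
$$|T^p(1+\lambda^{-p}s)-P(s)|\le4.1^p\,C\lambda^{-2p}s^2\le Cs^23^{-p}\qquad(-\lambda^p\le s\le0).\tag{3}$$
This allows separate channels to start at different points of the same orbit.

#### 4.3.2 Deep construction of approximant

A *module* is a map $z\mapsto Bg(Az+b)+b'$ with $\|A\|_{HS},\|B\|_{HS},\|g\|\le C$. The vectors $b,b'$ are arbitrary, because each can be absorbed into the activation layer that follows it without changing a norm. The map $T$ is a module. Running $p$ chains of modules in parallel gives SDKN layers of norm at most $C\sqrt p$, with one activation layer per step.

**Lemma 8 (Doubling, product and power modules).** The following modules exist. The estimates hold for $|y|\le1$ and for vectors with entries in $[-1,1]$.

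(a) Let $\eta=2^{-n}$ and $\mu(y)=Q'(\eta y)/(2\eta)$. For $v$ with at most $2^n$ entries,
$$(y,v)\mapsto\Big(T(y),\ \eta^4\big[(v,\mu(y)v)+O(\|v\|_\infty^3)\big]\Big).$$

(b) If $v\otimes v'$ and $v''$ together have at most $1/\eta$ entries,
$$(v,v',v'')\mapsto\eta^4(v\otimes v',v''),$$
with relative error $O(\|(v,v',v'')\|_\infty^2)$ in each entry.

(c) Let $D=C_1m$ with a fixed integer $C_1\ge2$, let $m$ be large and let $\eta=e^{-\sqrt m}$. Then
$$y\mapsto\eta^{3D}\big[(1,y,\dots,y^D)+O(e^{-m^{3/2}})\big].$$

*Proof.* We use the expansions
$$\eta^3\iota(\eta s)=\eta^4s\,(1+O(s^2)),$$
$$\tfrac14\eta^2\big[Q(\eta(y+s))-Q(\eta(y-s))\big]=\eta^4\big(\mu(y)s+O(|s|^3)\big).$$
The left side of the second is odd in both $y$ and $s$, so it also equals $\eta^4ys\,(1+O(y^2+s^2))$.

Apart from the neuron for $T$, parts (a) and (b) use $O(1/\eta)$ neurons. Each has an activation of norm $O(\eta)$ and at most three nonzero weights, all of modulus at most $\eta$. Thus all norms are bounded.

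For (c), use the activations $\eta^{2D-j}g_{j,D}$, $0\le j\le D$, with incoming weights $\eta$ and outgoing weights $\eta^D$. By Lemma 6 their norms are at most $(CD\eta)^D\le2^{-D}$. The error inside the bracket is at most $\eta^{-D}(C\eta)^{2D+1}\le\eta^m$. $\square$

**Theorem 9 (Approximation in the depth).** Let $L$ be large and $N=e^{c\Theta}$. Every $N$-Lipschitz function $f:\Omega\to[-1,1]$ satisfies $\operatorname{dist}(f,\mathcal F_{L,\Lambda})\le1/N$.

*Proof.* Let $J=\lfloor c'\Lambda^2\rfloor\ge1$, with $c'$ so small that $d(J+1)$ parallel chains respect the bound $\Lambda$. Let $n$ be large, depending on $\Lambda$, and put
$$m=Jn,\qquad N=(3/2)^{m/3},\qquad\delta=e^{-m^{3/2}},\qquad\gamma=\sqrt\Lambda,\qquad n_1=\Big\lceil\frac{4dJn^2}{\log\gamma}\Big\rceil .$$
We prove the claim for this $N$ and choose $n$ at the end. For large $n$, the function $\mu$ of Lemma 8 (a) satisfies the hypotheses of Lemma 7.

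*1. Amplifier.* Let $v_0=\gamma^{-n_1}s$ and $v_{j+1}=\gamma\,\iota(v_j)$, where $|s|\le c_0$ for a small constant $c_0\le1$. Then
$$\frac{dv_j}{ds}=\gamma^{j-n_1}\prod_{i<j}\iota'(v_i).$$
Since $|\iota'(v)-1|\le C|v|$ and $\gamma\ge2$, induction shows that $|v_j|\le2c_0\gamma^{j-n_1}$ and that the product lies in $[1/2,2]$.

Hence $\Xi(s)=4v_{n_1}/c_0$ has derivative in $[2/c_0,8/c_0]$. It is computed from $v_0$ by $n_1$ activation layers with all norms at most $\Lambda$. The function $f_1=\Xi^{-1}\circ f$ is $N$-Lipschitz and bounded by $c_0/2$. It suffices to compute $\gamma^{-n_1}(f_1(x)+O(N^{-2}))$.

*2. Expansion.* Fix $\sigma\in(0,1]$ with $P'\ge1/2$ on $[-\sigma,0]$. For $p=1,\dots,d$, put
$$y_i^{(p)}(x)=P(-\lambda^i\sigma x^{(p)})=T^i\big(y_0^{(p)}(x)\big).$$
The map $x\mapsto y_0(x)$ has a $C$-Lipschitz inverse. So $f_1=f_2\circ y_0$ for a $CN$-Lipschitz function $f_2:[-1,1]^d\to[-1,1]$.

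By Jackson's theorem, $f_2$ is within $CN^{-2}$ of a polynomial of degree at most $N^3=(3/2)^m$ in each variable. This polynomial has at most $C^m$ coefficients in the tensor Chebyshev basis, each of size $O(1)$. Apply Lemma 7 in each variable, with $D=C_1m$ and $C_1$ large. We obtain
$$f_1(x)=\langle\mathbf c,Y(x)\rangle+O(N^{-2}),\qquad\|\mathbf c\|_1\le C^m,\tag{4}$$
where
$$Y=\bigotimes_{p=1}^d\Big[\big(1,y_m^{(p)},\dots,(y_m^{(p)})^D\big)\otimes\bigotimes_{i=0}^{m-1}\big(1,\mu(y_i^{(p)})\big)\Big].$$

*3. Parallel chains.* For each coordinate $p$ we use $J+1$ chains, and we drop $p$ from the notation. Let $n_0=\lceil m^{3/2}\rceil$ and $i\le m$. By (3), applying $T$ exactly $n_0$ times to the affine input $1-\lambda^{i-n_0}\sigma x$ gives $y_i+O(\delta)$. All values remain in $[-1,1]$.

Chain $j\in\{0,\dots,J-1\}$ first computes $y_{jn}$ in this way. It then applies the doubling module $n$ times, starting from the constant $v=\delta$. Each step multiplies earlier errors, measured relative to the current scale, by at most $C$. The result is
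$$\delta\,2^{-4n^2}\Big[\bigotimes_{i=jn}^{jn+n-1}(1,\mu(y_i))+O(C^n\delta)\Big].$$

The last chain computes $y_{m-n+1}$, applies $T$ another $n-1$ times, and then applies the power module. It returns $(1,y_m,\dots,y_m^D)+O(C^m\delta)$, multiplied by $\delta^{3C_1}$.

*4. Merging.* Combine these $d(J+1)$ vectors one after another with the product module, carrying the unused ones as $v''$. There are at most $C^m$ entries, so $\eta=C^{-m}$ is admissible. All entries are $O(C^m\delta)$, so the new relative errors are $O(C^m\delta^2)$. We obtain $\sigma_*(Y(x)+O(C^m\delta))$, where $\sigma_*$ does not depend on $x$ and
$$\log(1/\sigma_*)\le4dJn^2\log2+C_\Lambda m^{3/2}\le3dJn^2 .$$

The row vector $\gamma^{-n_1}\sigma_*^{-1}\mathbf c$ has norm at most $e^{-dJn^2}C^m\le1$. By (4), it produces the input required in Step 1. The final error is $O(N^{-2})\le1/N$.

*5. Depth.* For large $n$ the depth is at most
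$$n_0+n+d(J+1)+n_1\le9dJn^2/\log\Lambda .$$
Take $n=\lfloor(L\log\Lambda/(9dJ))^{1/2}\rfloor$. Then $m=Jn\ge c\,\Theta$. The statement for a given $N$ implies it for every smaller $N$. $\square$

### 4.4 The square-root law

We can now combine the two directions. Let $B_r$ be the unit ball of the Hölder space $C^r(\Omega)$, $r>0$.

**Theorem 10 (Square-root law).** Under Assumption 1, let $\Lambda\ge\Lambda_0$, let $L$ be large, and let $\Theta=\Lambda\sqrt{L\log\Lambda}$.

(i) For $e^{-L}\le\varepsilon\le1/4$,
$$e^{c\Theta}\le\log\mathcal N(\mathcal F_{L,\Lambda},\varepsilon)\le e^{C\Theta}.$$

(ii) With $c$, $C$ and $L_0$ also depending on $r$,
$$e^{-C\Theta}\le\sup_{f\in B_r}\operatorname{dist}(f,\mathcal F_{L,\Lambda})\le e^{-c\Theta}.$$

(iii) If $w\ge e^{C\Theta}$, every member of $\mathcal F_{L,\Lambda}$ is within $e^{-L}$ of $\mathcal F^w_{L,\Lambda}$. If $w\le e^{c\Theta}$, some member has distance at least $1/8$ from $\mathcal F^w_{L,\Lambda}$.

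*Proof.* (i) Theorem 4 and Lemma 5 give, for all $0<\varepsilon\le1$,
$$\log\mathcal N(\mathcal F_{L,\Lambda},\varepsilon)\le\exp\Big(C\Lambda\sqrt{L\log\Lambda+\log(1/\varepsilon)}\Big).\tag{5}$$
This contains the upper bound.

For the lower bound, take $N$ from Theorem 9 and the grid $X=\Omega\cap\frac2N\mathbb Z^d$. Every labeling $X\to\{\pm1\}$ extends to an $N$-Lipschitz function bounded by $1$. It is therefore reproduced within $1/4$ by a network in the class. These $2^{|X|}$ networks have mutual distances at least $3/2$.

(ii) For $f\in B_r$, the function $x\mapsto\min_{z\in\Omega}(f(z)+N\|x-z\|)$ is $N$-Lipschitz, bounded by $1$, and within $CN^{-\min(r,1)}$ of $f$. Theorem 9 gives the upper bound.

For the lower bound we use $\log\mathcal N(B_r,\varepsilon)\ge c\,\varepsilon^{-d/r}$ for small $\varepsilon$ [11]. Suppose the supremum were less than $\varepsilon=e^{-C'\Theta}$, which exceeds $e^{-L}$ for large $L$. Then (i) would give $c(2\varepsilon)^{-d/r}\le e^{C\Theta}$. This fails for $C'=2Cr/d$ and large $L$.

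(iii) The first statement follows from Theorem 4. If all distances were less than $1/8$, then
$$\mathcal N(\mathcal F_{L,\Lambda},1/4)\le\mathcal N(\mathcal F^w_{L,\Lambda},1/8).$$
By (i) and Lemma 5, this forces $w>e^{c\Theta}$ for a suitable $c$. $\square$

**Corollary 11 (Generalization).** Let $L$ be large. Consider $n$ independent, identically distributed samples and a loss with values in $[0,1]$ that is $1$-Lipschitz in the prediction. With probability at least $1-\beta$, the true and empirical risks of all $f\in\mathcal F_{L,\Lambda}$ differ by at most
$$\frac2n+\sqrt{\frac{\exp\big(C\Lambda\sqrt{L\log\Lambda+\log n}\big)+\log(2/\beta)}{2n}}.$$
Conversely, for $n\le e^{c\Theta}$ there are such a loss and a distribution for which the largest difference is at least $1/4$ with probability at least $1/2$.

*Proof.* For the first part, apply Hoeffding's inequality to a $1/n$-net and use (5).

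For the second, draw $x$ uniformly from the grid $X$ above and let $y$ be an independent uniform sign. Use the loss $\min(1,|y-f(x)|)$, for which every function has true risk at least $1/2$. If $n^2\le|X|$, the inputs are distinct with probability at least $1/2$. In that case some network has empirical risk at most $1/4$. $\square$

**Remark 12.**

1. *Analyticity cannot be replaced by finite smoothness.* For a Matérn kernel, $\mathcal H$ is a Sobolev space. A sum of $N$ signed bumps in $x^{(1)}$, scaled by $N^{-C}$, has bounded norm, and so does an activation that equals the identity on $[-1,1]$. Multiplying by $\Lambda$ in each layer then fits arbitrary labels on $N=\Lambda^{cL}$ points.
2. *ReLU networks also have exponential capacity.* With Frobenius norms at most $\Lambda$, the same argument applies to a piecewise linear interpolant, since two ReLU units can multiply by $\Lambda/2$. Thus the advantage over ReLU observed in [22] for unconstrained coefficients is reversed when only the norms are constrained. In exchange, analytic SDKNs have stronger generalization guarantees.
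3. *The learned deep kernel has a power function bound that is uniform in depth and width.* Let $F$ be any hidden state and consider the kernel $\exp(-\|F(x)-F(z)\|^2)$. By Remark 3, its unit ball consists of bounded multiples of functions $\psi\circ F$ with $\psi$ a test function. The argument for (1) gives, for $K\ge K_0(\Lambda)$, a set of at most $K$ points whose power function is at most $\exp(-c\log^2K/\Lambda^2)$ on $\Omega$.

## 5 Conclusion and Outlook

Layerwise RKHS bounds restrict an SDKN with an analytic kernel much more than the product of the norms indicates. Entropy, sample size, compressed width and Hölder approximation error are all governed by the exponent $\Lambda\sqrt{L\log\Lambda}$. Under layerwise norm constraints, this answers the questions of [22] on rates and regularization up to constant factors in the exponent.

The results are asymptotic in $L$ for fixed $\Lambda$ and $d$, and we have not optimized the threshold $L_0$. They do not determine the capacity under a bound on the sum of the squared layer norms, which allows single layers to have norms that grow with the depth. It also remains open whether gradient-based training can find approximants with the optimal rate.

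## A Further proofs

In this appendix $C$ is an absolute constant, and "large" means large in terms of $\Gamma,\rho,R$.

### A.1 Images of small balls

A subset $K$ of a complex Banach space is *of type $(r,s)$* if, for every real $\nu>0$, it lies within $r\nu^{-s}$ of a linear subspace of dimension at most $\nu$. Letting $\nu\uparrow1$ shows that its elements have norm at most $r$.

**Lemma 13.** Let $t$ be a large integer. Let $\Phi_1,\dots,\Phi_{t+1}$ be holomorphic and $1$-Lipschitz on complex Euclidean balls $B(0,\rho)$, with $\Phi_j(0)=0$. The first $t$ maps take values in Hilbert spaces, and the last in a Banach space. Let $\|W_j\|_{HS}\le\Gamma$. Then the image of the ball of radius $t^{-4t}$ about $0$ under
$$\Phi_{t+1}\circ W_t\Phi_t\circ\dots\circ W_1\Phi_1$$
is of type $(1,t/4)$.

*Proof.* We show that each $W_j$ gains $1/2$ in the exponent and each $\Phi_j$ loses at most $1/4$.

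*1. If $K$ is of type $(r,s)$ with $s\le t$, then $W_jK$ is of type $(tr,s+\frac12)$.*

Choose a subspace of dimension at most $(1-1/t)\nu$ that approximates $K$ within $4r\nu^{-s}$. To its image under $W_j$, add the first $\lfloor\nu/t\rfloor$ left singular vectors of $W_j$. The next singular value is at most $\Gamma\sqrt{t/\nu}$. The error is therefore at most $4\Gamma\sqrt t\,r\nu^{-s-1/2}\le tr\nu^{-s-1/2}$.

*2. If $K$ is of type $(r,s)$ with $\frac12\le s\le t$ and $r\le t^{-4s}$, then $\Phi_j(K)$ is of type $(5r,s-\frac14)$.*

For $\nu<1$ the zero subspace suffices, so let $\nu\ge1$. By Cauchy's estimate and polarization,
$$\Phi_j(u)=\sum_{p\ge1}B_p(u,\dots,u)$$
with $p$-linear maps satisfying $\|B_1\|\le1$ and $\|B_p\|\le(e/\rho)^p$. The linear term is approximated within $4r\nu^{-s}$ in dimension at most $(1-1/t)\nu$.

For the other terms write $r=2^{-sb}$, so that $2^b\ge t^4$. Choose subspaces $V_m$ of dimension at most $2^m$ that approximate $K$ within $r2^{-sm}$, with $V_0=\{0\}$. Taking differences of best approximations, we write each $u\in K$ as
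$$u=\sum_{m\ge0}u_m,\qquad u_m\in V_m+V_{m+1},\qquad\|u_m\|\le2\cdot2^{-s(m+b)}.$$
Give a tuple $\mathbf m=(m_1,\dots,m_p)$ with $p\ge2$ the weight $|\mathbf m|=\sum_i(m_i+b)$. The term $B_p(u_{m_1},\dots,u_{m_p})$ has norm at most $(2e/\rho)^p2^{-s|\mathbf m|}$. It lies in a subspace, independent of $u$, of dimension at most $3^p2^{\sum m_i}$.

Put $\eta=1/(8s-2)$, so that $(s-\frac18)/(1+\eta)=s-\frac14$. Define $\tau$ by $2^{(1+\eta)(\tau-b)}=\nu$, and keep the terms with $|\mathbf m|\le\tau$. Inserting the factor $2^{(1+\eta)(\tau-|\mathbf m|)}\ge1$ and summing over all tuples bounds their total dimension by
$$\nu\,2^{(1+\eta)b}\sum_{p\ge2}y^p,\qquad y=\frac{3\cdot2^{-(1+\eta)b}}{1-2^{-\eta}}\le48\,t\,2^{-(1+\eta)b}.$$
For large $t$ this is at most $2\cdot48^2t^2\,2^{-b}\nu\le\nu/t$.

The norms of the discarded terms sum to at most
$$2^{-(s-1/8)\tau}\sum_{p\ge2}z^p,\qquad z=\frac{(2e/\rho)\,2^{-b/8}}{1-2^{-1/8}}.$$
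For large $t$ we have $\sum_{p\ge2}z^p\le2^{-b/8}$. So the expansion converges absolutely, and the discarded part has norm at most $r\nu^{-(s-1/4)}$. Together with the linear term, this proves the claim.

*3. Induction.* At most $(\Gamma/\theta)^2$ singular values of $W_1$ exceed any given $\theta>0$. Hence the image after the first layer is of type $(\Gamma t^{-4t},\frac12)$.

By Steps 1 and 2, the image after $j\le t$ layers is of type $(t^{2j-4t},(j+1)/4)$. The smallness condition in Step 2 holds because $3j+1\le4t$. One more application of Step 2, to $\Phi_{t+1}$, completes the proof. $\square$

### A.2 Bundles of trajectories

**Lemma 14.** Let $X\subset\mathbb R^n$ have diameter at most $R$, and let $f_1,\dots,f_p$ be $(\Gamma,\rho)$-layers. Then $X$ can be partitioned into at most $N_0(\Gamma,\rho,R)\,e^{C\Gamma^2p}$ cells such that, for $1\le j\le p$, the image of each cell under $f_j\circ\dots\circ f_1$ has diameter at most $2^{-j}$.

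*Proof.* We use the following case of Sudakov's inequality [19, §7.4]. If $\|W\|_{HS}\le\Gamma$, then the image of the unit ball under $W$ can be covered by $e^{C\Gamma^2/\theta^2}$ balls of radius $\theta$.

Let $r_0=\rho/(8\Gamma)$. The set $f_1(X)$ lies in the image under such a $W$ of a ball of radius $R$. It can thus be split into $N_0$ sets of diameter at most $r_0/2$.

Suppose the image of a cell after $j$ layers has diameter at most $r=r_02^{-j}$, and let $u^*$ be one of its points. Cauchy's estimate gives $\|D^2f_{j+1}\|\le\Gamma/\rho$ at real points. So on this image, $f_{j+1}$ differs from its linearization at $u^*$ by at most $r/8$.

Since $\|Df_{j+1}(u^*)\|_{HS}\le\Gamma$, the linearized image is covered by $e^{C\Gamma^2}$ balls of radius $r/8$. The cell therefore splits into that many pieces whose next images have diameter at most $r/2$. $\square$

### A.3 Proof of Theorem 2

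Let $S$ be large, and put
$$q=\big\lceil(\sqrt S/\Gamma)^{1/4}\big\rceil,\qquad t=q^4,\qquad\delta=2^{-t}.$$
Then $\sqrt S/\Gamma\le t\le2\sqrt S/\Gamma$. The identity of $\mathbb R^d$ is a $(\Gamma,\rho)$-layer, so we may assume that $F$ has at least $82t$ layers.

*1. Localization.* Apply Lemma 14 to the last $82t$ layers. This partitions $\Omega$ into at most $e^{C\Gamma\sqrt S}$ cells. Fix a cell and a point $x^*$ in it.

Group the last $81t$ layers into $p=81q^2$ blocks of $q^2$ layers each. For $x$ in the cell, let $v_i(x)$ be the state of $x$ minus the state of $x^*$ after block $i$. The index $i=0$ refers to the input of the first block. Then
$$\|v_i(x)\|\le\delta,\qquad v_i(x)=G_i(v_{i-1}(x)),$$
where $G_i$ is block $i$ in coordinates centered at the states of $x^*$.

On the complex ball of radius $\frac\rho2\Gamma^{-q^2}$, all states within the block stay within $\rho/2$ of the real states of $x^*$. There $G_i$ is holomorphic and $\|DG_i\|\le\Gamma^{q^2}$. The Schwarz lemma gives
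$$\|DG_i(v)-DG_i(0)\|\le4\Gamma^{2q^2}\|v\|/\rho.\tag{6}$$

*2. Removing the leading directions.* By the inequality of arithmetic and geometric means, the product of the $q$ largest singular values of the derivative of a layer is at most $(\Gamma^2/q)^{q/2}$. This product is submultiplicative by Horn's inequality [9, §3.3]. Hence the $q$-th singular value of $DG_i(0)$ is at most
$$(\Gamma^2/q)^{q^2/2}\le q^{-q^2/4}.$$

Let $U_i$ have the first $q$ left singular vectors of $DG_i(0)$ as columns, padded with zero columns if necessary. Let $\Pi_i=I-U_iU_i^\top$. In each dimension, let $\mathbb B$ denote the closed complex ball of radius $8q\delta$. Since $\delta=2^{-q^4}$, estimate (6) yields
$$\|\Pi_iDG_i(v)\|\le q^{-q^2/5}\qquad(v\in\mathbb B).$$

For $\xi=(\xi_1,\dots,\xi_p)\in(\mathbb C^q)^p$ with $\|\xi\|_\infty\le4$, define
$$G_i^\xi(v)=\delta U_i\xi_i+\Pi_iG_i(v).$$
This maps $\mathbb B$ into $\mathbb B$ with Lipschitz constant $q^{-q^2/5}$. Let
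$$\Psi(v)=\big(\psi(F(x^*)+v)-\psi(F(x^*))\big)_\psi\in\ell^\infty,$$
where the index runs over all test functions. The map $\Psi$ is holomorphic and $1$-Lipschitz. Thus
$$H(\xi,v)=\Psi\circ G_p^\xi\circ\dots\circ G_1^\xi(v),\qquad v\in\mathbb B,$$
is holomorphic in $\xi$ and bounded by $1$.

The choice $\xi_i(x)=U_i^\top v_i(x)/\delta$ reproduces the true trajectory of $x$. Hence
$$\Psi(v_p(x))=H(\xi(x),v_0(x)),\qquad\|\xi(x)\|_\infty\le1.\tag{7}$$

*3. Fixed parameters.* Fix $\xi$. The first $80q^2$ modified blocks map $\mathbb B$ into the ball of radius $q^{-16q^4}=t^{-4t}$ about the image of $0$.

Write the remaining $t$ layers and $\Psi$ in coordinates centered at the modified trajectory of $0$. This trajectory has imaginary parts of norm less than $\rho/2$. The constants $\delta U_i\xi_i$ cancel, and the projections $\Pi_i$ do not increase Hilbert–Schmidt norms. So Lemma 13 applies with $\rho/2$ in place of $\rho$.

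It follows that $H(\xi,\mathbb B)-H(\xi,0)$ is of type $(1,t/4)$. Therefore $H(\xi,\mathbb B)$ lies within $e^{-2S}$ of a subspace $E_\xi$ with
$$\dim E_\xi\le1+e^{8S/t}\le1+e^{8\Gamma\sqrt S}.$$

*4. Discretizing the parameters.* Let $D=\lceil3S\rceil$. Let $h$ be holomorphic and bounded by $1$ on $|z|\le4$, and let $|\xi|\le1$. Integrating $h(z)2^D/((z-\xi)(z^D-2^D))$ over $|z|=4$ gives
$$\Big\|h(\xi)-\sum_{\zeta^D=2^D}\frac{\zeta}{D(\zeta-\xi)}\,h(\zeta)\Big\|\le5\cdot2^{-D}.$$
The moduli of the coefficients sum to at most $2$.

Apply this successively in all $n=pq=81q^3$ parameters. For $\|\xi\|_\infty\le1$, the vector $H(\xi,v)$ is then within $5\cdot2^{n-D}$ of a linear combination of the vectors $H(\zeta,v)$ at $D^n$ fixed nodes $\zeta$. The moduli of the coefficients sum to at most $2^n$.

Since $n=O(S^{3/8})$, Step 3 and (7) show that $\Psi(v_p(x))$ is within $6\cdot2^ne^{-2S}\le e^{-S}$ of $E=\sum_\zeta E_\zeta$, for every $x$ in the cell. Moreover $n\log D=o(\sqrt S)$, so $\dim E\le e^{C\Gamma\sqrt S}$.

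*5. The space $V$.* Choose a basis $e_j=(e_{j,\psi})_\psi$ of $E$. Let $a_j(x)$ be the coefficients of a best approximation to $\Psi(v_p(x))$ from $E$. These are bounded functions on the cell, and for every test function
$$\Big|\psi(F(x))-\psi(F(x^*))-\sum_ja_j(x)\,e_{j,\psi}\Big|\le e^{-S}.$$

Let $V$ be spanned, over all cells, by the indicator function of the cell and the real and imaginary parts of its $a_j$, extended by zero. Taking real parts above gives $\operatorname{dist}(\psi\circ F,V)\le e^{-S}$. Steps 1 and 4 give $\dim V\le e^{C\Gamma\sqrt S}$. $\square$
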